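# A Short Proof of the Update Bound for Online Maximum p-Norm Margin Classifiers with Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Ishibashi, Hatano and Takeda for their online algorithm PUMMA. For every $p\ge2$, the algorithm reaches $p$-norm margin $(1-\delta)\gamma$ within $8(p-1)R^2/(\delta^2\gamma^2)$ updates, where $\gamma$ is the margin of a separating hyperplane with bias and $R$ bounds the $p$-norm of the instances. The proof never solves the optimization problem that defines an update. It uses no Lagrange multipliers, convex conjugates or second derivatives, and it quotes no smoothness or strong convexity theorem. The dependence on $p$ comes from an identity between two real numbers, combined with the inequalities of Hölder, Minkowski and Bernoulli.

## 1 Introduction

Online algorithms such as ROMMA [15] and ALMA [8] find linear classifiers of nearly maximum margin while looking at one example at a time. Both work with hyperplanes through the origin. Ishibashi, Hatano and Takeda [14] extended ROMMA to an algorithm, PUMMA, which learns the bias as well and works with any $p$-norm, $p\ge 2$. Their main result [14, Theorem 3] says that $O((p-1)R^2/(\delta^2\gamma^2))$ updates suffice to obtain margin $(1-\delta)\gamma$. The linear dependence on $p$ matters, because the choice $p=\Theta(\ln n)$ then gives a bound for the $\infty$-norm margin that is logarithmic in the dimension $n$.

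The original proof, however, has several layers. It derives the form of the update from the KKT conditions and the inverse of a gradient map, which leads to two cases. It then carries the multipliers of both cases through an induction. Finally, it measures the progress of an update by evaluating the Lagrange dual at a suitable point. This last step quotes a second-order bound on $\|\cdot\|_p^2$ from [10, 9], which is where the factor $p-1$ originates.

In this paper, we prove the theorem from two short lemmas. Lemma 1 bounds the squared length of a step by the growth of the squared norm. It rests on the identity
$$(w-v)^2+4\max(vw,0)=(|w|+|v|)^2\qquad(v,w\in\mathbb R).\tag{1}$$
Lemma 2 obtains what we need about the algorithm by moving the current weight vector slightly, once toward the target and once toward its predecessor. The theorem then follows from a telescoping sum.

Several ideas in the proof come from earlier work. Summarizing past constraints by one halfspace and tracking the growth of the norm is the method of Haugazeau [12] (see also [3]) and of Li and Long [15]. Beck and Sabach [4] and Pang [16, Section 4] analyze schemes of this kind for strongly convex objectives, and our outer argument follows the same pattern. To use their route for PUMMA, one must handle the bias and also supply the strong convexity of $\|\cdot\|_q^2$ for $1<q\le2$ [2]. The usual proof of that fact estimates a second derivative, which is singular where a coordinate vanishes (see [6, Appendix]). Lemma 1 removes this step.

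The inequality in Lemma 1 is not new, as it follows from [2] with a better constant. What we contribute is its direct derivation. This is modeled on the proof of the Bretagnolle–Huber inequality [5], which compares two probability densities through their geometric mean. Aldaz [1] used a related quantity to refine Hölder's inequality and deduce uniform convexity, and the use of the reversed Minkowski inequality for uniform convexity goes back to Clarkson [7]. Recently, Ho-Nguyen et al. [13] analyzed a different online algorithm with bias, for general norms, by means of dual certificates.

## 2 Preliminaries

### 2.1 Norm

For $r>0$ and $\boldsymbol x\in\mathbb R^n$, let $\|\boldsymbol x\|_r=(\sum_i|x_i|^r)^{1/r}$. Throughout, $2\le p<\infty$ and $1/p+1/q=1$. Thus $1<q\le2$ and $q/p=q-1$. We use three classical inequalities [11, Chapter II], in which $\boldsymbol a$ and $\boldsymbol d$ have nonnegative entries.

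- **Hölder.** For $0<\lambda\le1$, $\sum_i a_i^\lambda d_i^{1-\lambda}\le(\sum_i a_i)^\lambda(\sum_i d_i)^{1-\lambda}$. In particular, $\boldsymbol w\cdot\boldsymbol x\le\|\boldsymbol w\|_q\|\boldsymbol x\|_p$.
- **Minkowski.** For $r\ge1$, $\|\cdot\|_r$ satisfies the triangle inequality. For $0<r\le1$, the reverse holds on nonnegative vectors: $\|\boldsymbol a\|_r+\|\boldsymbol d\|_r\le\|\boldsymbol a+\boldsymbol d\|_r$.
- **Bernoulli.** For $s\ge0$ and $k\ge1$, $s^k\ge1-k(1-s)$.

The reversed Minkowski inequality is just the concavity of $s^r$. Indeed, if $\|\boldsymbol a\|_r+\|\boldsymbol d\|_r=1$, then $\boldsymbol a+\boldsymbol d$ is a convex combination of nonnegative vectors with $\sum_i x_i^r=1$, so $\sum_i(a_i+d_i)^r\ge1$.

The algorithm is defined in terms of the gradient $\boldsymbol f$ of $\frac12\|\cdot\|_q^2$, namely
$$\boldsymbol f(\boldsymbol v)_i=\|\boldsymbol v\|_q^{2-q}\,\mathrm{sign}(v_i)|v_i|^{q-1},\qquad \boldsymbol f(\boldsymbol 0)=\boldsymbol 0 .$$
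Since $\boldsymbol v\cdot\boldsymbol f(\boldsymbol v)=\|\boldsymbol v\|_q^2$, we may write
$$H(\boldsymbol v):=\{\boldsymbol w:\boldsymbol w\cdot\boldsymbol f(\boldsymbol v)\ge\|\boldsymbol v\|_q^2\}=\{\boldsymbol w:(\boldsymbol w-\boldsymbol v)\cdot\boldsymbol f(\boldsymbol v)\ge0\}.$$
This set is closed and convex, it contains $\boldsymbol v$, and $H(\boldsymbol 0)=\mathbb R^n$.

### 2.2 Online learning

In trial $t$, the learner holds a hypothesis $(\boldsymbol w_t,b_t)\in\mathbb R^n\times\mathbb R$. It predicts $\mathrm{sign}(\boldsymbol w_t\cdot\boldsymbol x_t+b_t)$ on an instance $\boldsymbol x_t$, and is then told the label $y_t\in\{-1,+1\}$. The *$p$-norm margin* of $(\boldsymbol w,b)$ on an example $(\boldsymbol x,y)$ is $y(\boldsymbol w\cdot\boldsymbol x+b)/\|\boldsymbol w\|_q$. Its margin over a finite sequence $S$ is the smallest of its margins on the examples of $S$. To obtain a classifier for all of $S$, one presents $S$ repeatedly until the hypothesis stops changing, as in [14]. Each pass is called an *epoch*.

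## 3 PUMMA

We recall the algorithm $\mathrm{PUMMA}_p(\delta)$ of [14], where $0<\delta\le1$. It stores one positive and one negative instance. It starts from $\boldsymbol w_0=\boldsymbol 0$ and two examples $(\boldsymbol x_1^{pos},+1)$ and $(\boldsymbol x_1^{neg},-1)$ of $S$. As in [14], trials are counted once such a pair is available. In trial $t\ge1$, the hypothesis $(\boldsymbol w_t,b_t)$ minimizes $\frac12\|\boldsymbol w\|_q^2$ subject to
$$\boldsymbol w\cdot\boldsymbol x_t^{pos}+b\ge1,\qquad \boldsymbol w\cdot\boldsymbol x_t^{neg}+b\le-1,\qquad \boldsymbol w\in H(\boldsymbol w_{t-1}).\tag{2}$$
If $y_t(\boldsymbol w_t\cdot\boldsymbol x_t+b_t)<1-\delta$, the trial is an *update*, and $\boldsymbol x_t$ replaces the stored instance with the same label. Otherwise the stored pair is kept.

### 3.1 Elimination of the bias

Let $\boldsymbol z_t=\boldsymbol x_t^{pos}-\boldsymbol x_t^{neg}$. Given $\boldsymbol w$, some $b$ satisfies the first two constraints in (2) exactly when $\boldsymbol w\cdot\boldsymbol z_t\ge2$. Hence $\boldsymbol w_t$ is a point of least $q$-norm in the closed convex set
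$$C_t=\{\boldsymbol w\in H(\boldsymbol w_{t-1}):\boldsymbol w\cdot\boldsymbol z_t\ge2\}.$$
This is the reduction of [14, Section 3.2], applied to a single pair. We need no formula for $\boldsymbol w_t$.

### 3.2 Convergence proof

We first show that a long step from $\boldsymbol v$ into $H(\boldsymbol v)$ forces the norm to grow.

**Lemma 1** If $\boldsymbol w\in H(\boldsymbol v)$, then
$$\|\boldsymbol w-\boldsymbol v\|_q^2\le2(p-1)\left(\|\boldsymbol w\|_q^2-\|\boldsymbol v\|_q^2\right).$$

**Proof:** The claim is clear if $\boldsymbol v=\boldsymbol 0$. Otherwise $\boldsymbol w\ne\boldsymbol 0$, and we scale both vectors by the same factor so that $\|\boldsymbol w\|_q=1$. Put $\rho=\|\boldsymbol v\|_q$ and $c_i=\max(v_iw_i,0)$.

The hypothesis reads $\rho^q\le\sum_i\mathrm{sign}(v_i)|v_i|^{q-1}w_i$. Keeping only the positive terms and applying Hölder's inequality with $\lambda=2/p$, we get
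$$\rho^q\le\sum_{i:\,c_i>0}|v_i|^{q-1}|w_i|=\sum_{i:\,c_i>0}\big(c_i^{q/2}\big)^{2/p}\big(|w_i|^q\big)^{1-2/p}\le\|\boldsymbol c\|_{q/2}^{q/p}.$$
So $\|\boldsymbol c\|_{q/2}\ge\rho^p\ge1-\frac p2(1-\rho^2)$, by Bernoulli's inequality.

By (1), the nonnegative vectors $((w_i-v_i)^2)_i$ and $4\boldsymbol c$ add up to $((|w_i|+|v_i|)^2)_i$. Minkowski's inequality, first with exponent $q/2\le1$ and then with exponent $q$, gives
$$\|\boldsymbol w-\boldsymbol v\|_q^2+4\|\boldsymbol c\|_{q/2}\le\big\|(|w_i|+|v_i|)_i\big\|_q^2\le(1+\rho)^2\le2+2\rho^2.$$
Therefore $\|\boldsymbol w-\boldsymbol v\|_q^2\le2+2\rho^2-4+2p(1-\rho^2)=2(p-1)(1-\rho^2)$. ■

Next we show that the norm stays bounded, and that after an update the old weight vector misses the new constraint by more than $\delta$.

**Lemma 2** Suppose that $y(\boldsymbol u\cdot\boldsymbol x+b^*)\ge1$ for all examples $(\boldsymbol x,y)$. Then, for every $t\ge1$, problem (2) has a solution, and

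- (a) $\|\boldsymbol w_t\|_q\le\|\boldsymbol u\|_q$ and $\boldsymbol u\in H(\boldsymbol w_t)$;
- (b) $\boldsymbol w_t\cdot\boldsymbol x_t^{pos}+b_t=1$ and $\boldsymbol w_t\cdot\boldsymbol x_t^{neg}+b_t=-1$;
- (c) $\boldsymbol w_t\cdot\boldsymbol z_{t+1}<2-\delta$ if trial $t$ is an update, and $\boldsymbol w_t\cdot\boldsymbol z_{t+1}=2$ otherwise.

**Proof:** We use induction on $t$. We have $\boldsymbol u\in H(\boldsymbol w_{t-1})$ and $\boldsymbol w_{t-1}\cdot\boldsymbol z_t\le2$. For $t=1$ this is because $\boldsymbol w_0=\boldsymbol 0$, and for $t>1$ it follows from (a) and (c) at $t-1$.

(a) Since $\boldsymbol u\cdot\boldsymbol z_t\ge2$, we have $\boldsymbol u\in C_t$. So $\boldsymbol w_t$ exists and $\|\boldsymbol w_t\|_q\le\|\boldsymbol u\|_q$. The segment from $\boldsymbol w_t$ to $\boldsymbol u$ lies in $C_t$, so by minimality the directional derivative $(\boldsymbol u-\boldsymbol w_t)\cdot\boldsymbol f(\boldsymbol w_t)$ is nonnegative. That is, $\boldsymbol u\in H(\boldsymbol w_t)$.

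(b) If either of the first two constraints in (2) were slack, then $\boldsymbol w_t\cdot\boldsymbol z_t>2$. In that case $\boldsymbol w_t\ne\boldsymbol w_{t-1}$, and Lemma 1 gives $\|\boldsymbol w_{t-1}\|_q<\|\boldsymbol w_t\|_q$. Both vectors lie in $H(\boldsymbol w_{t-1})$, so a small step from $\boldsymbol w_t$ toward $\boldsymbol w_{t-1}$ stays in $C_t$. By the triangle inequality this step decreases the norm, which contradicts minimality.

(c) Without an update, $\boldsymbol z_{t+1}=\boldsymbol z_t$, and (b) gives $\boldsymbol w_t\cdot\boldsymbol z_{t+1}=2$. An update keeps the stored instance with label $-y_t$, so (b) gives
$$\boldsymbol w_t\cdot\boldsymbol z_{t+1}=1+y_t(\boldsymbol w_t\cdot\boldsymbol x_t+b_t)<2-\delta.\qquad■$$

The two lemmas give the theorem of [14], with an explicit constant.

**Theorem 3** Suppose that $(\boldsymbol u,b^*)$ satisfies $y(\boldsymbol u\cdot\boldsymbol x+b^*)\ge1$ on every example of a finite sequence $S$, and has $p$-norm margin $\gamma$ over $S$. Let $R$ be the largest $p$-norm of an instance in $S$. Run $\mathrm{PUMMA}_p(\delta)$ on $S$ for one or more epochs.

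(i) The total number of updates is at most
$$\frac{8(p-1)R^2}{\delta^2\gamma^2}\le\frac{8(p-1)R^2\|\boldsymbol u\|_q^2}{\delta^2}.$$

(ii) In a trial without an update, the hypothesis has $p$-norm margin at least $(1-\delta)\gamma$ on the current example and does not change. Consequently, when epochs are repeated, the algorithm reaches a hypothesis with $p$-norm margin at least $(1-\delta)\gamma$ over $S$ within the number of updates in (i).

**Proof:** Dividing $(\boldsymbol u,b^*)$ by $\min_Sy(\boldsymbol u\cdot\boldsymbol x+b^*)\ge1$ preserves the assumptions and gives a weight vector of norm $1/\gamma\le\|\boldsymbol u\|_q$. So $\|\boldsymbol w_t\|_q\le1/\gamma$ for all $t$, by Lemma 2(a).

(i) Suppose that $M$ of the first $N$ trials are updates, and define $\boldsymbol w_{N+1}$ by (2). If trial $t$ is an update, then $\boldsymbol w_{t+1}\cdot\boldsymbol z_{t+1}\ge2$, Lemma 2(c) and Hölder's inequality give
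$$\delta<(\boldsymbol w_{t+1}-\boldsymbol w_t)\cdot\boldsymbol z_{t+1}\le2R\,\|\boldsymbol w_{t+1}-\boldsymbol w_t\|_q .$$
Since $\boldsymbol w_{t+1}\in H(\boldsymbol w_t)$ for every $t$, Lemma 1 yields
$$\frac{M\delta^2}{4R^2}\le\sum_{t=1}^N\|\boldsymbol w_{t+1}-\boldsymbol w_t\|_q^2\le2(p-1)\left(\|\boldsymbol w_{N+1}\|_q^2-\|\boldsymbol w_1\|_q^2\right)\le\frac{2(p-1)}{\gamma^2}.$$

(ii) If trial $t$ is not an update, the margin on $(\boldsymbol x_t,y_t)$ is at least $(1-\delta)/\|\boldsymbol w_t\|_q\ge(1-\delta)\gamma$. Moreover $\boldsymbol w_t\in C_{t+1}$, so $\|\boldsymbol w_{t+1}\|_q\le\|\boldsymbol w_t\|_q$. Then $\boldsymbol w_{t+1}=\boldsymbol w_t$ by Lemma 1, and $b_{t+1}=b_t$ by Lemma 2(b). By (i), some epoch contains no update. The hypothesis held throughout that epoch has margin at least $(1-\delta)\gamma$ on every example of $S$. ■

**Remark** The bound in [14, Theorem 3] is stated as $O((p-1)R^2\|\boldsymbol u\|_q^2/\delta^2)$, so Theorem 3 recovers it in every parameter. The calculation in [14], carried out with $\|\boldsymbol z_t\|_p\le2R$, gives the absolute constant $4$ where we have $8$. The difference is exactly the factor $2$ in Lemma 1. It disappears if one quotes the sharp inequality of [2] in place of that lemma.

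## 4 Conclusion and Future work

We proved the update bound and the margin guarantee of PUMMA for all $p\ge2$ without computing its update. The algorithm enters only through the minimality of $\boldsymbol w_t$, and the curvature of the $q$-norm enters only through Lemma 1. It would be interesting to know whether an equally short argument, still free of second derivatives, gives Lemma 1 with the constant $p-1$.
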